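# Edge-exchangeable graphs by sampling: short proofs for paintboxes and probability functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Cai, Campbell, and Broderick that a random loopless multigraph, grown one edge at a time, is edge-exchangeable if and only if it has a graph paintbox. Dust vertices are allowed. The covering condition on the open sets of the paintbox is understood up to a null set, which is unavoidable. The proof uses a union bound and weak compactness, and needs neither de Finetti's theorem nor random vertex labels. For graphs without dust, we also prove the characterization of exchangeable vertex probability functions by frequency models, in a corrected form that admits zero weights and stars.

## 1 Introduction

Many networks are recorded one interaction at a time, and the order of the records often carries no information. Edge exchangeability expresses this assumption, and unlike vertex exchangeability it is compatible with sparsity [1, 2]. Cai, Campbell, and Broderick [3, Theorem 3.2] characterized all edge-exchangeable graphs by means of the *graph paintbox*, an analog of Kingman's paintbox for partitions [4].

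The proofs that we know of follow Aldous's treatment of partitions [5]. They include those of Campbell, Cai, and Broderick [6] and of Crane and Dempsey [2, 7]. The shortest is Janson's [8, Remark 4.4 and the discussion after it]. Written out in full, such a proof has four steps:

1. Give the vertices i.i.d. uniform labels, and check that the labeled edges are exchangeable.
2. Apply de Finetti's theorem on an uncountable space.
3. Enumerate the atoms of the resulting random intensity measure in a measurable way.
4. Show that all other labels occur only once, and so are dust.

In this paper we replace these four steps by one inequality and a passage to the limit. We rank the vertices of a finite graph by degree, draw edges from it with replacement, and treat every vertex of rank greater than $K$ as dust. Two draws are the same edge with probability $1/N$, where $N$ is the number of edges. They share a vertex of rank greater than $K$ with probability at most $4/K$. Letting $N\to\infty$ and then $K\to\infty$ gives the paintbox.

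The ingredients are classical. Diaconis and Freedman [9] derived de Finetti's theorem by comparing sampling with and without replacement, which is the source of the term $1/N$. The use of ranked frequencies in a compact space goes back to Kingman [4]. Our observation is that, after ranking by degree, the further term $4/K$ accounts for the missing vertex labels and for the dust together. The whole proof is therefore little longer than a proof of step 2 alone. In related work, Orbanz [10] obtains edge-exchangeable graphs by subsampling edges. Levin and Chandrasekaran [11] construct a compact space of edge-sampling limits using Kallenberg's representation of exchangeable random measures, and in [12] they develop a general framework for limits under sampling.

Section 2 fixes notation, and Section 3 proves the paintbox theorem. Section 4 treats the second result of [3], on exchangeable vertex probability functions of graphs without dust. That result is approached in [6] through probability functions for general trait allocations. We prove it from a single sum of squares, after adding two boundary cases that the statement in [3] omits.

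## 2 Edge exchangeability

We use the setting of [3], in which edges are numbered and a vertex is recorded as the set of edges that meet it. Write $[n]=\{1,\dots,n\}$. A *vertex allocation* of $[n]$ is a multiset of nonempty subsets of $[n]$ in which each $i\in[n]$ belongs to exactly two members, counted with multiplicity. For example, $\{\{1,2\},\{1,2\}\}$ is a double edge and $\{\{1,2\},\{2,3\},\{1,3\}\}$ is a triangle. A *graph sequence* $(G_n)_n$ consists of vertex allocations $G_n$ of $[n]$, where $G_n$ is obtained from $G_{n+1}$ by deleting the index $n+1$ and discarding empty sets.

**Definition 2.1.** A random graph sequence $(G_n)_n$ is *edge-exchangeable* if, for each $n$, permuting the indices $1,\dots,n$ leaves the distribution of $G_n$ unchanged.

In particular, if we keep any $n$ prescribed distinct edges of $G_N$ and rename them $1,\dots,n$ in a prescribed order, the result has the distribution of $G_n$.

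It is convenient to build graphs from *edge types*, the elements of the countable set
$$S=\{(j,k): j\in\mathbb N,\ k\in\mathbb N\cup\{\infty\},\ j<k\}\cup\{(\infty,\infty)\}.$$
For $x=(x_1,\dots,x_n)\in S^n$, define a vertex allocation $\Gamma(x)$ as follows. Each finite label $k$ occurring in $x$ gives the vertex $\{i: k\text{ occurs in }x_i\}$. Each occurrence of $\infty$ in $x_i$ gives a separate vertex $\{i\}$.

Let $\Gamma_K(x)$ be the allocation obtained in the same way after replacing every label greater than $K$ by $\infty$. A finite label that occurs only in $x_i$ gives the vertex $\{i\}$, just as $\infty$ does. Hence
$$\Gamma_K(x)=\Gamma(x)\quad\text{unless some finite label greater than $K$ occurs in two entries of $x$.}\tag{1}$$

Give $\mathbb N\cup\{\infty\}$ the metric $|1/j-1/k|$. It is then compact, and so is $S$, which is a closed subset of its square. We use one standard fact [13, Theorem II.6.4]: *if $T$ is a compact metric space, then the space $\mathcal P(T)$ of Borel probability measures on $T$ is compact and metrizable in the weak topology.* Applied to $S$ and then to $\mathcal P(S)$, this shows that every sequence of random elements of $\mathcal P(S)$ has a subsequence converging in distribution.

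For $p\in\mathcal P(S)$ and a vertex allocation $g$ of $[n]$, put
$$Q_K(g,p)=p^{\otimes n}\{x:\Gamma_K(x)=g\}.$$
Replacing labels greater than $K$ by $\infty$ divides $S$ into finitely many classes, each both open and closed. The function $Q_K(g,p)$ is a polynomial in the masses of these classes, so it is continuous in $p$.

## 3 The graph paintbox

A paintbox assigns a subset of $(0,1)$ to each vertex that can recur, and has two further sets for *dust* vertices, which meet only one edge.

**Definition 3.1** ([3]). A *graph paintbox* is a collection of random open sets $(C_k)_{k\in\mathbb N},C_1',C_2'\subseteq(0,1)$ such that

- $C_2'$ is disjoint from all the other sets, and
- almost every point of $(0,1)$ lies either in $C_2'$ or in exactly two of $C_1',C_1,C_2,\dots$.

Let $V_1,V_2,\dots$ be i.i.d. uniform on $(0,1)$ and independent of these sets. The $n$th graph generated by the paintbox consists of

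- the nonempty sets $\{i\le n:V_i\in C_k\}$, for $k\in\mathbb N$,
- one copy of $\{i\}$ for each $i\le n$ with $V_i\in C_1'$, and
- two copies of $\{i\}$ for each $i\le n$ with $V_i\in C_2'$.

A random graph sequence *has a graph paintbox* if it has the distribution of a sequence generated in this way.

The covering condition is worded for every point in [3], but with open sets a null exception is necessary. Otherwise $(0,1)$ would be the disjoint union of the open sets $C_2'$, $C_k\cap C_1'$, and $C_j\cap C_k$ for $j<k$. By connectedness only one of them could be nonempty, and no paintbox could produce a triangle. In our construction the exceptional set is countable, and it disappears if half-open intervals are allowed.

**Theorem 3.2.** *A random graph sequence $(G_n)_n$ is edge-exchangeable if and only if it has a graph paintbox.*

The proof rests on one estimate. Number the vertices of $G_N$ as $1,2,\dots$ in order of nonincreasing degree, breaking ties by any fixed rule. Edge $i$ then has a type $e_i\in S$, given by the numbers of its two endpoints. Let
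$$p_N=\frac1N\sum_{i=1}^N\delta_{e_i}.$$

**Lemma 3.3.** *If $(G_n)_n$ is edge-exchangeable, then for all $n\le N$, all $K\ge1$, and every vertex allocation $g$ of $[n]$,*
$$\bigl|\Pr(G_n=g)-\mathbb E\,Q_K(g,p_N)\bigr|\le\binom n2\Bigl(\frac1N+\frac4K\Bigr).$$

*Proof.* Draw $I_1,\dots,I_n$ uniformly from $[N]$, independently of each other and of $G_N$. Set $X=(e_{I_1},\dots,e_{I_n})$, so that $\mathbb E\,Q_K(g,p_N)=\Pr(\Gamma_K(X)=g)$.

The draws are distinct except with probability at most $\binom n2/N$. Conditionally on their being distinct, $\Gamma(X)$ has the distribution of $G_n$, by exchangeability. Thus
$$\bigl|\Pr(G_n=g)-\Pr(\Gamma(X)=g)\bigr|\le\binom n2\frac1N.$$

The degrees in $G_N$ are nonincreasing and sum to $2N$, so each vertex numbered above $K$ meets at most $2N/K$ edges. One draw has at most two such endpoints. Another draw therefore meets one of them with probability at most $4/K$. By (1),
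$$\Pr\bigl(\Gamma_K(X)\ne\Gamma(X)\bigr)\le\binom n2\frac4K.$$
Adding the two bounds proves the lemma. ∎

*Proof of Theorem 3.2.* A sequence generated by a paintbox is edge-exchangeable, because permuting the edge indices amounts to permuting the i.i.d. variables $V_i$.

Conversely, suppose that $(G_n)_n$ is edge-exchangeable. Choose a subsequence along which $p_N$ converges in distribution to a random $p\in\mathcal P(S)$. Since $Q_K(g,\cdot)$ is bounded and continuous, Lemma 3.3 gives, for all $n$, $g$, and $K$,
$$\bigl|\Pr(G_n=g)-\mathbb E\,Q_K(g,p)\bigr|\le\binom n2\frac4K.$$
For each fixed $x\in S^n$ we have $\Gamma_K(x)=\Gamma(x)$ once $K$ is large. Letting $K\to\infty$, bounded convergence yields
$$\Pr(G_n=g)=\mathbb E\;p^{\otimes n}\{x:\Gamma(x)=g\}.\tag{2}$$

It remains to lay $p$ out on the unit interval. Fix an enumeration $s_1,s_2,\dots$ of $S$, and put $t_0=0$ and $t_m=p\{s_1,\dots,s_m\}$. Then $t_m\uparrow1$, so the disjoint intervals $J_m=(t_{m-1},t_m)$ cover all but countably many points of $(0,1)$. Define
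$$C_k=\bigcup_{m:\ k\text{ occurs in }s_m}J_m\quad(k\in\mathbb N),\qquad C_r'=\bigcup_{m:\ \infty\text{ occurs exactly $r$ times in }s_m}J_m\quad(r=1,2).$$
These sets form a graph paintbox. Set $X_i=s_m$ when $V_i\in J_m$. Given $p$, the $X_i$ are i.i.d. with distribution $p$, and the $n$th graph generated by the paintbox is $\Gamma(X_1,\dots,X_n)$. By (2), this graph has the distribution of $G_n$. Since the $n$th graph determines all earlier ones, the two sequences have the same distribution. ∎

The representation can also be made to hold almost surely. On an extension of the original probability space, draw $(p,(V_i)_i)$ from its conditional distribution given that the generated sequence equals $(G_n)_n$.

## 4 Frequency models and probability functions

Following [3], an edge-exchangeable sequence is *regular* if it has a paintbox with $C_1'=C_2'=\emptyset$. Equivalently, (2) holds for a random $p$ carried by pairs of finite labels. We write $p_{jk}=p_{kj}$ for the mass of the pair $\{j,k\}$, which in terms of the paintbox is the Lebesgue measure of $C_j\cap C_k$.

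For a vertex allocation $g$, let $\bar g$ be its multiset of degrees, and let $\kappa(g)$ be the number of distinct orderings of its members.

**Definition 4.1** ([3]). A random graph sequence has an *exchangeable vertex probability function* (EVPF) if there is a function $f$ such that $\Pr(G_n=g)=\kappa(g)f(n,\bar g)$ for all $n$ and all vertex allocations $g$ of $[n]$.

Call a distribution $p$ on pairs of finite labels

- a *product* if $p_{jk}\propto w_jw_k$ for $j\ne k$, where $w_j\in[0,1)$ and $\sum_jw_j<\infty$;
- a *star* if all pairs of positive mass contain a common label.

A sequence has an *extended frequency model* if (2) holds for a random $p$ that is almost surely a product or a star. The frequency models of [3] are the products with all weights positive, and stars arise from them as limits in which one weight dominates the others.

**Theorem 4.2.** *A regular edge-exchangeable graph sequence has an EVPF if and only if it has an extended frequency model.*

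*Proof.* Let $g$ have $n$ edges and $v$ vertices, and let $u_i,u_i'$ be the endpoints of edge $i$. Put
$$t(g,p)=\sum_\varphi\prod_{i=1}^np_{\varphi(u_i)\varphi(u_i')},$$
where $\varphi$ runs over the injections from the $v$ vertices into $\mathbb N$. Each sequence $x$ of finite pairs with $\Gamma(x)=g$ arises from exactly $v!/\kappa(g)$ injections, which differ by permuting equal members of $g$. Hence $t(g,p)\le v!$, and (2) becomes
$$\Pr(G_n=g)=\frac{\kappa(g)}{v!}\,\mathbb E\,t(g,p).$$
Since $\bar g$ determines $n$ and $v$, an EVPF exists if and only if $\mathbb E\,t(g,p)$ depends on $g$ only through $\bar g$.

Suppose first that $p$ is almost surely a product or a star. If $p_{jk}=c\,w_jw_k$, then $t(g,p)=c^n\sum_\varphi\prod_u w_{\varphi(u)}^{\deg u}$, which depends only on $\bar g$. If $p$ is a star, then $t(g,p)=0$ unless $\bar g$ contains $n$. When $\bar g$ does contain $n$, it determines $g$ up to a renumbering of the edges, and renumbering does not change $t(g,p)$. Thus an EVPF exists.

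Conversely, suppose that an EVPF exists. Let $g_1$ consist of two disjoint double edges, and let $g_2$ be a four-cycle. Both have degrees $\{2,2,2,2\}$, so
$$\mathbb E\sum_{a,b,c,d\text{ distinct}}(p_{ab}p_{cd}-p_{ac}p_{bd})^2=2\,\mathbb E\,t(g_1,p)-2\,\mathbb E\,t(g_2,p)=0.$$
Almost surely, therefore,
$$p_{ab}p_{cd}=p_{ac}p_{bd}\quad\text{for all distinct }a,b,c,d.\tag{3}$$

Fix a $p$ that satisfies (3) and is not a star. Its support contains a triangle. Indeed, if the support contains two disjoint pairs, then (3) makes all six pairs on those four labels positive. Otherwise any two pairs in the support intersect. Take one of them, $\{a,b\}$. Some pair avoids $a$, so it has the form $\{b,c\}$. Some pair avoids $b$, and it must then be $\{a,c\}$.

Take the first such triangle in a fixed enumeration, and call its labels $1,2,3$. Set $w_1=\sqrt{p_{12}p_{13}/p_{23}}$ and $w_k=p_{1k}/w_1$ for $k\ne1$. These weights are summable and are measurable functions of $p$. By construction, $p_{1k}=w_1w_k$ for $k\neq 1$, and $p_{23}=w_2w_3$. For $k\ge4$, (3) gives
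$$p_{2k}=\frac{p_{1k}p_{23}}{p_{13}}=w_2w_k,\qquad p_{3k}=\frac{p_{1k}p_{23}}{p_{12}}=w_3w_k.$$
For distinct $j,k\ge4$, it gives $p_{jk}=p_{1j}p_{2k}/p_{12}=w_jw_k$. Dividing all weights by $1+\sum_jw_j$ shows that $p$ is a product. ∎

Neither boundary case can be dropped, so Theorem 4.2 of [3] needs this amendment.

- *Zero weights.* Choosing edges uniformly from a fixed triangle gives a sequence with an EVPF and at most three vertices. It is not a mixture of stars and products with all weights positive: stars never produce a triangle, and such products can produce four vertices.
- *Stars.* The star $p_{12}=p_{13}=1/2$ gives a sequence with an EVPF that is not a mixture of products. It never produces a triangle, so almost every product in such a mixture would have exactly two positive weights. Then $G_2$ would almost surely be a double edge, whereas that event has probability $1/2$.

The implication from products to an EVPF is the familiar sufficiency of the degrees in rank one models; compare [8, Theorem 7.5]. Forcing an identity through a vanishing sum of squares of subgraph densities is a standard device in graph limit theory [14].

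## 5 Conclusions and future directions

We have derived the graph paintbox, including its dust, from one sampling inequality and weak compactness. For regular graphs, we have derived the characterization of EVPFs by extended frequency models from a comparison of two graphs with four edges.

The proof of Lemma 3.3 uses only the exchangeability of $G_N$. Letting $K\to\infty$ there shows that, even for a finite exchangeable graph with $N$ edges, each probability $\Pr(G_n=g)$ is within $\binom n2/N$ of the corresponding probability under a paintbox. We have not treated the general trait allocations of [6], in which an edge may meet arbitrarily many vertices. There the degrees no longer sum to a fixed multiple of $N$, and it would be interesting to find an equally short substitute for that bound.
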